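# A Statistical–Computational Gap for Localizing Changes in Regression Models with Correlated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strong the changes in a piecewise constant sparse linear regression must be before they can be localized. The covariates are Gaussian, and their unknown covariance is only required to have a bounded diagonal and a smallest eigenvalue bounded from below. With $n$ observations, $p$ covariates and sparsity $d_0$, we give a polynomial-time procedure that is consistent once the signal-to-noise ratio exceeds $\min\{d_0,\sqrt p+p/\sqrt n\}$, up to logarithms. If sparse PCA with a negative spike is hard, no polynomial-time procedure improves on this by a power of $n$. Without computational constraints the threshold is $\min\{d_0,\ d_0^{1/2}p^{1/4},\ \sqrt p+p\sqrt{d_0}/n\}$. We prove this lower bound in general, and match it up to logarithms whenever $p\le n^{4/3}$ or $d_0\le n^{8/9}$. For $p\le n^{4/3}$, and jumps measured in prediction norm, the upper bound needs no eigenvalue bounds at all. The two thresholds differ polynomially throughout the range $\sqrt p\ll d_0\ll n\ll p$, although the Lasso estimates the coefficients at essentially the optimal rate on these designs.

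## 1 INTRODUCTION

Sparse linear models are often fitted to data collected over time, with covariates that are strongly and irregularly correlated. Such correlation does little harm to the estimation of the coefficients: the Lasso only needs bounded variances and a lower bound on the smallest eigenvalue of the covariance [17]. This paper asks what it does to the task of finding the times at which the coefficients change. We use the model of Rinaldo, Wang, Wen, Willett and Yu [18], with Gaussian covariates.

**Model 1.** We observe
$$y_t=x_t^\top\beta_t^*+\varepsilon_t,\qquad t=1,\dots,n.$$
The $x_t\in\mathbb R^p$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown and nonsingular. The $\varepsilon_t$ are independent of each other and of the covariates, centered, and sub-Gaussian with parameter at most $\sigma^2$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta^*_t\ne\beta^*_{t+1}$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.

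Let $\Delta=\min_k(\eta_k-\eta_{k-1})$ and $\kappa=\min_k\|\beta^*_{\eta_k}-\beta^*_{\eta_k+1}\|_2$. An estimator is *consistent* if, with probability tending to one, $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|=o(\Delta)$. The *signal-to-noise ratio* is $\kappa^2\Delta/\sigma^2$.

For $d_0$-sparse coefficients, [18] give a consistency result when this ratio is of order $Kd_0^2$, up to logarithms. They state an impossibility result below order $d_0$ and leave the range in between open. Other consistent procedures appear in [6, 9, 14, 15, 22, 24]. Cho and Li [7] showed that for a single change and a *well-conditioned* $\Sigma$ the threshold is $\min\{d_0,\sqrt p\}$, up to logarithms. The design condition in [18, Assumption 1(c)], however, does not bound the largest eigenvalue of $\Sigma$. We show that under this condition there are two different thresholds:
$$\rho_{\rm poly}=\min\Big\{d_0,\ \sqrt p+\frac p{\sqrt n}\Big\},\qquad \rho_{\rm stat}=\min\Big\{d_0,\ d_0^{1/2}p^{1/4},\ \sqrt p+\frac{p\sqrt{d_0}}n\Big\}.$$

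Our contributions are the following, with logarithmic factors ignored.

- We give a polynomial-time procedure that is consistent above $\rho_{\rm poly}$ for any number of changes. It does not need to know $K$, $\Delta$ or $\kappa$ (Theorem 1).
- We show that $\rho_{\rm poly}$ is the polynomial-time threshold, assuming the hardness of negative-spike sparse PCA (Theorem 4).
- We prove that no procedure is consistent below $\rho_{\rm stat}$ (Theorem 3). An exhaustive procedure attains $\rho_{\rm stat}$ unless both $p>n^{4/3}$ and $d_0>n^{2/3}p^{1/6}$, and it still beats $\rho_{\rm poly}$ in that corner when $d_0\ll n$ (Theorem 2).
- For $p\le n^{4/3}$ we determine the threshold over *all* nonsingular Gaussian designs, with no restricted eigenvalue or sparse eigenvalue condition.

We write $L=\log(n\vee p)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, and $v(j)$ is the $j$th coordinate of $v$. For a matrix $A$, $\|A\|$ is the operator norm and $|A|_q$ is the entrywise $\ell_q$ norm. Its $k$th largest singular value and eigenvalue are $s_k(A)$ and $\lambda_k(A)$, and $A^\circ$ is $A$ with the diagonal set to zero. Intervals are integer intervals. The letters $c,C$ denote positive constants that depend at most on the constant $C_x$ of Assumption 1.

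## 2 METHODS

### 2.1 A Multiscale Scan

Let $B=\lceil40L\rceil$. A *window* is an interval $(\tau-h,\tau+h]\subset(0,n]$ with $h$ even and $10B\le h\le n/4$. Put
$$m=\lfloor h/(10B)\rfloor,\qquad N=\lfloor n/(4B)\rfloor,\qquad s=\min\{2d_0,p\}.$$

We first compute *pilot* estimators $\widehat\beta^-$ on $(\tau-h,\tau-h/2]$ and $\widehat\beta^+$ on $(\tau+h/2,\tau+h]$. The *polynomial-time version* of the method minimizes the residual sum of squares plus $C_\lambda\sigma\sqrt{hL}\,\|v\|_1$. The *exhaustive version* uses least squares over $d_0$-sparse vectors.

Next we pair the inner observations. For $i\le h/2$, let $t=\tau+1-i$ and $t'=\tau+i$, draw an independent random sign $\omega_i$, and set
$$\tilde x_i=\omega_i\frac{x_t-x_{t'}}{\sqrt2},\qquad \tilde y_i=\sqrt2\,\omega_i\Big\{y_t+y_{t'}-(x_t+x_{t'})^\top\frac{\widehat\beta^-+\widehat\beta^+}2\Big\}.$$
As in complementary sketching [9], this turns a two-sample problem into a one-sample problem.

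We then form $B$ disjoint *replicates*. Each has five groups $G_1,\dots,G_5$ of $m$ pairs, and two *auxiliary samples* of $N$ covariates taken from outside the window.

Every statistic $T$ below is a sum of distinct multilinear monomials in the $\tilde y_i$, with coefficients that do not involve the $\tilde y_i$. Let $S^2$ be the sum of the squares of these terms. We say that $T$ *fires* if $T>10S$. A replicate fires if one of its statistics fires.

> **Algorithm 1.** Flag each window in which more than $B/2$ replicates fire. Go through the flagged windows by increasing length, and keep a window if it is disjoint from those already kept. Output the centers of the kept windows.

This bottom-up aggregation of local tests is in the spirit of [16].

### 2.2 Polynomial-Time Statistics

An *instrument* is a possibly randomized map $x\mapsto u$ into a Euclidean space. We apply it independently to each $\tilde x_i$ to get $u_i$. Its statistic of order $q\in\{2,4\}$ is
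$$T=\sum_j\prod_{l=1}^q\Big(\sum_{i\in G_l}u_i(j)\,\tilde y_i\Big).$$

For a positive definite $D$, the *ridge instrument* is
$$u=\big(D^{1/2}\widehat\Sigma D^{1/2}+\zeta I\big)^{-1/2}D^{1/2}x,\qquad\zeta=C_\zeta/N,$$
where $\widehat\Sigma$ is the second moment matrix of the second auxiliary sample. The polynomial-time version uses two statistics of order two.

**(T1)** The scalar instrument $u=(\widehat\beta^--\widehat\beta^+)^\top x$.

**(T2)** The ridge instrument with $D=I/(C_x^2p)$.

Statistic (T2) combines the quadratic statistics of [8, 21] with ridge regularization as in [5].

### 2.3 Exhaustive Statistics

The exhaustive version adds three more statistics. Give each $t\le N$ an independent mark, equal to 1 or 2 with probability $\pi=m/(200N)$ each, and to 0 otherwise. Build $X\in\mathbb R^{N\times p}$ by filling the rows with nonzero marks from $G_5$ and the other rows from the first auxiliary sample. If $G_5$ runs out, skip (T3) and (T4). With $\phi=N^2/p$, define
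$$\Theta=\{\theta:\|\theta\|_0\le s,\ \|X\theta\|_2^2=N\},\qquad\mathcal D=\operatorname{conv}\{\theta\theta^\top:\theta\in\Theta\},$$
$$\mathcal Q=\{Q\in\mathbb R^{N\times N}:Q=Q^\top=Q^\circ,\ \|Q\|\le1,\ |Q|_2^2\le\phi\}.$$
Let $(\widehat D,\widehat Q)$ be a saddle point, chosen as a function of $X$, of
$$\min_{D\in\mathcal D}\ \max_{Q\in\mathcal Q}\ \Big\{\langle Q,XDX^\top\rangle-\frac\phi p\log\det D\Big\}.\tag{1}$$
Almost surely both sets are compact and convex, and $\mathcal D$ contains a positive definite matrix. So a saddle point exists, and $\widehat D$ is positive definite. The log-determinant plays the same role as in optimal design [12].

**(T3)** The sum of $\widehat Q_{tt'}\tilde y_t\tilde y_{t'}$ over rows $t$ marked 1 and rows $t'$ marked 2.

**(T4)** The order-two statistic of the ridge instrument with $D=\widehat D$.

For the last statistic, a *sequential rule* consists of a random seed and Markov kernels $\mathsf k_1,\dots,\mathsf k_N$. The kernel $\mathsf k_t$ maps the seed and $t$ covariate vectors to a law on $\mathbb R^p$. We use the rule from Lemma 9, which depends only on $(n,p,d_0,C_x)$. Let $x'_1,\dots,x'_N$ be the first auxiliary sample.

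**(T5)** The order-four statistic of the following instrument. Draw $t$ uniformly from $\{1,\dots,N\}$, draw $u\sim\mathsf k_t(x'_1,\dots,x'_{t-1},x)$, and replace $u$ by $0$ if $\|u\|_\infty>5\sqrt L$.

## 3 MAIN RESULTS

### 3.1 Assumptions

**Assumption 1.**

**a.** (Sparsity.) $\|\beta_t^*\|_0\le d_0$ for all $t$, where $1\le d_0\le p$.

**b.** (Design.) $\Sigma\succeq I$ and $\max_j\Sigma_{jj}\le C_x^2$.

Part **b** is the design condition of [18], rescaled so that the eigenvalue bound is one. It allows $\|\Sigma\|$ to be of order $p$. Our upper bounds need neither a common support nor bounded coefficients. Our lower bounds hold even when both are imposed.

### 3.2 Localization Rates

Let $C_\lambda$, $C_\zeta$ and then $C_*$ be sufficiently large constants, and define
$$h(\rho,\kappa)=C_*\Big(d_0L^2+\frac{\sigma^2\rho L^4}{\kappa^2}\Big).$$

**Theorem 1.** *Assume Model 1 and Assumption 1, and let $h_*=h(\rho_{\rm poly},\kappa)$. If $\Delta\ge4h_*$, the polynomial-time version of Algorithm 1 satisfies*
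$$\mathbb P\Big\{\widehat K=K,\ \max_k|\widehat\eta_k-\eta_k|\le h_*\Big\}\ge1-C(n\vee p)^{-3}.\tag{2}$$

For the next result, let $\kappa_\Sigma=\min_k\|\beta^*_{\eta_k}-\beta^*_{\eta_k+1}\|_\Sigma$ be the smallest jump in prediction norm, and put
$$\rho_{\rm free}=\min\Big\{d_0,\ \sqrt p+\frac{p\sqrt{d_0}}n\Big\},\qquad\bar\rho=\min\Big\{\rho_{\rm free},\ d_0^{1/2}p^{1/4}+\frac{d_0^2}n\Big\}.$$

**Theorem 2.** *Assume Model 1 and Assumption 1a. The exhaustive version of Algorithm 1 satisfies (2) whenever $\Delta\ge4h_*$, in each of the following cases:*

*(i) $\Sigma$ is arbitrary and $h_*=h(\rho_{\rm free},\kappa_\Sigma)$;*

*(ii) Assumption 1b holds and $h_*=h(\bar\rho,\kappa)$.*

In each case the procedure is consistent when $\Delta/(d_0L^2)$ diverges and the signal-to-noise ratio is of larger order than $\rho L^4$, for the corresponding $\rho$.

If $d_0\le n^{2/3}p^{1/6}$, then $d_0^2/n\le d_0^{1/2}p^{1/4}$, so $\bar\rho\le2\rho_{\rm stat}$. If $p\le n^{4/3}$, then $p\sqrt{d_0}/n$ and $\min\{d_0,\sqrt p\}$ are both at most $d_0^{1/2}p^{1/4}$, so already $\rho_{\rm free}\le2\rho_{\rm stat}$. One of these two conditions holds whenever $d_0\le n^{8/9}$.

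### 3.3 Comparisons

The guarantees in [15, 18, 22, 24] need a signal-to-noise ratio of order at least $d_0L$. When the ratio is large enough for the jumps to be estimated, the refinements in [15, 24] give smaller localization errors than (2), and we do not improve on them. The new content of Theorems 1 and 2 lies below that level.

The quadratic scan of Cho and Li [7] also works below $d_0$. For a single jump $\delta$ and $p\ge n$, it requires
$$\|\Sigma\delta\|_2^2\,\Delta\gtrsim\|\Sigma\|\,\Psi^2\sqrt{p\log\log n},$$
where $\Psi$ bounds the noise level and the prediction norms of the coefficients. Under Assumption 1b the factor $\|\Sigma\|$ can be of order $p$. The analogous theory for testing $\beta=0$ in [4, 10, 21] obtains the rate $\sqrt p$ for a known or well-conditioned covariance. A rate of the form $d_0^{1/2}p^{1/4}$ occurs in the Gaussian sequence model with unknown variance [3]. The proof of Theorem 3 shows that unknown correlations act like an unknown variance in that model.

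Lemma 3 of [18] asserts impossibility at ratio of order $d_0$ for $\Sigma=I$, with no condition on $p$. Some condition is needed, as Theorem 1 with $p=d_0$ shows and as is implicit in [7]. By Theorem 4 below, $d_0$ is nevertheless the polynomial-time threshold up to $d_0\asymp\sqrt p+p/\sqrt n$.

Reductions from sparse PCA to sparse regression go back to [1]. Negative spikes were used in [2, 11] to show that estimation is hard on designs with a very small eigenvalue. Our reduction starts from the same problem but produces designs with $\Sigma\succeq I$, on which estimation is easy. A different computational barrier, for testing a linear functional, appears in [23].

### 3.4 Lower Bounds

Let $\mathcal P(\Delta,\kappa)$ be the set of laws that satisfy Model 1 and Assumption 1 with the following properties. We have $K=1$, $\sigma=1$, $C_x=2$ and Gaussian noise. The spacing is at least $\Delta$ and the jump is at least $\kappa$. The coefficients have a common support of size at most $d_0$ and are bounded by one.

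**Theorem 3.** *There is an absolute constant $c>0$ such that, if $d_0\le\Delta\le n/4$ and $\kappa^2\Delta\le c\,\rho_{\rm stat}$, then*
$$\inf_{\widehat\eta}\ \sup_{P\in\mathcal P(\Delta,\kappa)}P\{|\widehat\eta-\eta_1|\ge n/4\}\ge3/8.$$

For the computational bound, let $\theta$ be uniform among the $k$-sparse vectors in $\{0,\pm k^{-1/2}\}^d$, and let $v=(-1,\sqrt k\,\theta^\top)^\top$.

**Hypothesis 1.** Fix $\gamma>0$, and let $k\le d$ and $M=o(\min\{d,k^{2-\gamma}\})$. No randomized polynomial-time algorithm distinguishes $M$ samples of $\mathcal N(0,I_{d+1})$ from $M$ samples of $\mathcal N(0,I_{d+1}-vv^\top/(k+2))$ with success probability $1-o(1)$.

This is the polynomial-time form of the assumption of Buhai, Ding and Tiegel [2], at the spike size that they use. They support it with low-degree and statistical query lower bounds. As usual, algorithms may use real arithmetic and Gaussian random numbers, and parameter sequences are efficiently computable.

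**Theorem 4.** *Assume Hypothesis 1 and fix $\xi>0$. Let the parameters depend on $n$, with $p\le n^{O(1)}$, $d_0\le\Delta\le n/4$ and $\kappa^2\Delta\le n^{-\xi}\rho_{\rm poly}$. Then no randomized polynomial-time estimator satisfies*
$$\inf_{P\in\mathcal P(\Delta,\kappa)}P\{|\widehat\eta-\eta_1|<n/4\}\ge2/3$$
*for all large $n$.*

Both constructions let the noise variance vary slightly with time, as Model 1 permits. The table collects the thresholds for $\kappa^2\Delta/\sigma^2$. The middle column is sharp up to logarithms. The last column is sharp up to a factor $n^{o(1)}$ under Hypothesis 1.

| Regime | All procedures | Polynomial time |
|---|---|---|
| $d_0\le\sqrt p$ | $d_0$ | $d_0$ |
| $d_0>\sqrt p,\ \ p\le n$ | $\sqrt p$ | $\sqrt p$ |
| $d_0>\sqrt p,\ \ n<p\le n^2/d_0$ | $\sqrt p$ | $\min\{d_0,p/\sqrt n\}$ |
| $d_0>\sqrt p,\ \ n^2/d_0<p\le n^{4/3}$ | $p\sqrt{d_0}/n$ | $\min\{d_0,p/\sqrt n\}$ |
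| $\sqrt p<d_0\le n^{2/3}p^{1/6},\ \ p>n^{4/3}$ | $d_0^{1/2}p^{1/4}$ | $\min\{d_0,p/\sqrt n\}$ |

If $d_0=n^a$ and $p=n^b$ with $b/2<a<1<b$, then $\bar\rho$ is polynomially smaller than both $d_0$ and $p/\sqrt n$. So the gap is present in this entire region. For example, $p=n^{5/4}$ and $d_0=n^{3/4}$ give the thresholds $n^{5/8}$ and $n^{3/4}$.

## 4 DISCUSSION

With uncorrelated covariates, a change can be found long before it can be estimated once $d_0\gg\sqrt p$. When $p\gg n$, unknown correlation can remove part of this advantage for all procedures. For $d_0\le p/\sqrt n$ it removes all of it for efficient ones.

Three questions remain open. Our information-theoretic bounds need not match when $p>n^{4/3}$ and $d_0>n^{2/3}p^{1/6}$. For arbitrary $\Sigma$ and $p>n^{4/3}$, we only know that the threshold lies between $\rho_{\rm stat}$ and $\rho_{\rm free}$. Finally, the proofs use Gaussian covariates in an essential way.

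## References

1. G. Bresler, S. M. Park and M. Persu (2018). Sparse PCA from sparse linear regression. *NeurIPS*.
2. R.-D. Buhai, J. Ding and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
3. A. Carpentier and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.
4. A. Carpentier and N. Verzelen (2021). Optimal sparsity testing in linear regression model. *Bernoulli* 27.
5. L. Chen, D. Paul, R. Prentice and P. Wang (2011). A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. *JASA* 106.
6. H. Cho, T. Kley and H. Li (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.
7. H. Cho and H. Li (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.
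8. L. Dicker (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.
9. F. Gao and T. Wang (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.
10. Y. Ingster, A. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.
11. J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2024). Lasso with latents. *COLT*.
12. J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
13. V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
14. F. Leonardi and P. Bühlmann (2016). Computationally efficient change point detection for high-dimensional regression. arXiv:1601.03704.
15. W. Li, D. Wang and A. Rinaldo (2023). Divide and conquer dynamic programming. arXiv:2301.10942.
16. E. Pilliat, A. Carpentier and N. Verzelen (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.
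17. G. Raskutti, M. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.
18. A. Rinaldo, D. Wang, Q. Wen, R. Willett and Y. Yu (2021). Localizing changes in high-dimensional regression models. *AISTATS*. arXiv:2010.10410.
19. A. Sandroni (2003). The reproducible properties of correct forecasts. *Int. J. Game Theory* 32.
20. J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
21. N. Verzelen and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
22. D. Wang, Z. Zhao, K. Lin and R. Willett (2021). Statistically and computationally efficient change point localization in regression settings. *JMLR* 22.
23. J. Xie and D. Huang (2026). Linear functional testing with general loadings in sparse regression. arXiv:2605.21360.
24. H. Xu, D. Wang, Z. Zhao and Y. Yu (2022). Change point inference in high-dimensional regression models under temporal dependence. arXiv:2207.12453.

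# Supplementary Materials

## A Proof of Theorems 1 and 2

By scaling we take $\sigma=1$. The condition $\Delta\ge4h_*$ implies that $n$ and $N/(sL)$ exceed any prescribed constant once $C_*$ is large.

### A.1 Sketch of the Proofs

Both theorems follow from one statement about a single replicate.

**Proposition 5.** *In the setting of Theorem 1 or Theorem 2, the following hold conditionally on the pilots.*

*(i) If $\beta_t^*$ is constant on the window, a replicate fires with probability at most $1/20$.*

*(ii) Suppose $\tau$ is a change point, $h$ is the largest even integer not exceeding $h_*$, and both pilots satisfy (7) below. Then a replicate fires with probability at least $3/4$.*

*Proof of Theorems 1 and 2.* Given the pilots, the replicates are independent. By Hoeffding's inequality, the vote on a window covered by Proposition 5 errs with probability at most $e^{-B/8}\le(n\vee p)^{-5}$. Combining this with Lemma 6 and a union bound, the following holds with the probability in (2). Every flagged window contains a pair $\{\eta_k,\eta_k+1\}$, and each window in (ii) is flagged.

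The window in (ii) centered at $\eta_k$ is either kept or meets a kept window that is no longer. That kept window contains a change point within $3h_*<\Delta$ of $\eta_k$, which must be $\eta_k$ itself. So each change point lies in a kept window of half-length at most $h_*$, and that window contains no other change point. Every other flagged window meets one of these $K$ windows and is discarded. ∎

Proposition 5 rests on three ideas.

- **A moment criterion.** An instrument succeeds when its covariance with the response is large compared with an entrywise norm of its own second moment matrix (Lemma 10).
- **A dichotomy.** Problem (1) treats all sparse directions at once. Either $\widehat Q$ is strongly correlated with the jump on the sample, or $\widehat D$ gives the jump enough weight and makes the rows of $X$ nearly orthogonal. In the second case, Lemma 8 transfers this property to the population, although $\Sigma$ cannot be estimated.
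- **Imitating an isotropic component.** If $\Sigma\succeq I$, then $x=z+w$ with $z\sim\mathcal N(0,I)$ independent of $w$. The vector $z$ would be an ideal instrument, but it is unobserved. Lemma 9 imitates it sequentially, by a minimax argument of the kind used in forecast testing [19].

### A.2 Large Probability Events

We use four known facts. Let $X$ have $M$ i.i.d. $\mathcal N(0,\Sigma)$ rows. By [17, Theorem 1], with probability at least $1-Ce^{-cM}$,
$$\|Xv\|_2\ge\tfrac14\sqrt M\,\|v\|_\Sigma-9\big(\max_j\Sigma_{jj}\log p\big)^{1/2}\|v\|_1\quad\text{for all }v.\tag{3}$$
Suppose $M\ge CsL$. The standard bounds on extreme singular values of Gaussian matrices, with a union bound over supports, give with probability at least $1-e^{-cM}$
$$\tfrac12\|v\|_\Sigma^2\le\|Xv\|_2^2/M\le2\|v\|_\Sigma^2\quad\text{for all $s$-sparse }v.\tag{4}$$
Now let $\widehat A$ be the empirical second moment matrix of $M$ i.i.d. copies of $w\in\mathbb R^d$, and let $A=\mathbb Eww^\top$. By [13] and [20, Section 1.6] respectively,
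$$\mathbb E\|\widehat A-A\|\le C\Big(\sqrt{\|A\|\operatorname{tr}A/M}+\operatorname{tr}A/M\Big)\quad\text{if $w$ is centered Gaussian},\tag{5}$$
$$\mathbb E\|\widehat A-A\|\le C\Big(\sqrt{b\|A\|\log(2d)/M}+b\log(2d)/M\Big)\quad\text{if }\|w\|_2^2\le b.\tag{6}$$

**Lemma 6.** *Let a pilot $\widehat\beta$ be computed from $h/2\ge Cd_0L$ observations with a common $d_0$-sparse coefficient vector $\beta$. With probability at least $1-C(n\vee p)^{-5}$,*
$$\|\widehat\beta-\beta\|_\Sigma^2\le Cd_0L/h.\tag{7}$$
*This holds for the Lasso under Assumption 1b, and for sparse least squares for every $\Sigma$.*

*Proof.* Let $v=\widehat\beta-\beta$. For the Lasso, Bernstein's inequality gives $\|X^\top\varepsilon\|_\infty\le C_\lambda\sqrt{hL}/4$. The basic inequality then yields
$$\|v\|_1\le4\sqrt{d_0}\|v\|_2,\qquad\|Xv\|_2^2\le C\sqrt{hd_0L}\,\|v\|_2.$$
Since $\|v\|_2\le\|v\|_\Sigma$, (3) gives $\|Xv\|_2^2\ge ch\|v\|_\Sigma^2$, and (7) follows.

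For sparse least squares, $\|Xv\|_2$ is at most twice the largest norm of the projection of $\varepsilon$ on the span of $s$ columns. By a union bound this is at most $C\sqrt{sL}$. Now apply (4). ∎

**Lemma 7.** *Let $Z$ be a standard Gaussian matrix with $a$ rows, let $A$ be fixed, and let $k\ge1$. With probability at least $1-2e^{-cak}$,*
$$s_{\lceil c(a\wedge k)\rceil}(ZA)\ge c\sqrt{a\vee k}\;s_k(A).$$

*Proof.* Restricting to the top $k$ left singular vectors of $A$ reduces the claim to $A=I_k$. By transposition we may assume $k\le a$.

Let $\|Z\|_*$ be the nuclear norm. From $|Z|_2^2\le\|Z\|_*\|Z\|$ and the Cauchy–Schwarz inequality,
$$\mathbb E\|Z\|_*\ge(\mathbb E|Z|_2)^2/\mathbb E\|Z\|\ge2c'k\sqrt a.$$
The nuclear norm is $\sqrt k$-Lipschitz with respect to $|\cdot|_2$. So by Gaussian concentration, with the stated probability, $\|Z\|_*\ge c'k\sqrt a$ and $|Z|_2\le2\sqrt{ak}$. If exactly $i$ singular values exceed $c'\sqrt a/2$, then $\|Z\|_*\le c'k\sqrt a/2+2\sqrt{iak}$. Hence $i\ge c'^2k/16$. ∎

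For the next lemma, define
$$\Phi(D)=\max_{Q\in\mathcal Q}\langle Q,XDX^\top\rangle\ge0,\qquad\mathfrak f(D)=\sum_{k=1}^p\min\{N\lambda_k(D\Sigma),1\}^2.$$
The first is a sample quantity and the second is a population quantity.

**Lemma 8.** *Let $X$ have $N\ge CsL$ i.i.d. $\mathcal N(0,\Sigma)$ rows, with $\Sigma$ arbitrary. With probability at least $0.99$, (4) holds and every $D\in\mathcal D$ with $\Phi(D)\le2\phi$ satisfies*
$$\mathfrak f(D)\le CL(\phi+sL^2).$$

*Proof.* **Step 1: a uniform event.** On each support of size $s$, take an $(n\vee p)^{-3}$-net of the unit sphere of $\|\cdot\|_\Sigma$. Their union $\mathcal V$ satisfies $\log|\mathcal V|\le CsL$.

Fix $k\le p$ and put $j=k\wedge N$. Fix an average $D'$ of $M$ matrices $\vartheta\vartheta^\top$ with $\vartheta\in\mathcal V$. Fix disjoint sets of rows $J_1,J_2$ of size $\lfloor N/4\rfloor$. Apply Lemma 7 to $\Sigma^{1/2}D'\Sigma^{1/2}$ with the rows $J_2$, and then to the transpose of the resulting product with the independent rows $J_1$. With probability at least $1-4e^{-cNj}$,
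$$s_{\lceil c_1j\rceil}\big(X_{J_1}D'X_{J_2}^\top\big)\ge c_1\lambda_k(D'\Sigma)\sqrt{N(k\vee N)}.\tag{8}$$
There are at most $4^Ne^{CMsL}$ choices of $(D',J_1,J_2)$. So with probability at least $0.99$, (4) holds and (8) holds simultaneously for all choices with
$$j\ge C_1,\qquad MsL\le c_2Nj.\tag{9}$$
We work on this event.

Let $D\in\mathcal D$ satisfy $\Phi(D)\le2\phi$. Fix $k$ and put $\lambda=\min\{\lambda_k(D\Sigma),1/N\}$. It suffices to prove
$$kN^2\lambda^2\le C_2(\phi+sL^2),$$
because $\sum_{k\le p}1/k\le CL$. Suppose that this fails.

By (4), $a=\operatorname{tr}(D\Sigma)\in[1/2,2]$, so $k\lambda\le2$. Put $r^2=\lambda^2N(k\vee N)=kN^2\lambda^2/j$. Then
$$C_2(\phi+sL^2)/j<r^2\le2N\lambda\le2.\tag{10}$$
In particular $j\ge C_2(\phi+sL^2)/2$.

**Step 2: the sample matrix is nearly diagonal.** Let $Y=XDX^\top$, and let $i$ be an integer with $\phi\le i\le N$. Let $Q_0$ be $\sqrt{\phi/i}$ times the signed sum of the projections on the $i$ eigenvectors of $Y^\circ$ with the largest absolute eigenvalues. Then $Q_0^\circ/2\in\mathcal Q$, so
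$$\sqrt{\phi i}\;s_i(Y^\circ)\le\langle Q_0,Y^\circ\rangle=\langle Q_0^\circ,Y\rangle\le4\phi.$$
That is,
$$s_i(Y^\circ)\le4\sqrt{\phi/i}.\tag{11}$$

Since $\operatorname{tr}Y=N$, at least half of the diagonal entries of $Y$ are at most 2. Choose $J_1,J_2$ among these indices and let $J=J_1\cup J_2$. By (11) with $i=\lceil\phi\rceil$, there is an orthogonal projection $P$ of corank at most $\phi$ with $\|PY_{JJ}P\|\le6$.

**Step 3: sparsification.** We use Maurey's sampling method. Write $D/a=\mathbb E\vartheta\vartheta^\top$, where $\vartheta$ is a random $s$-sparse vector with $\|\vartheta\|_\Sigma=1$. Let $\bar D$ be the average of $M=\lceil C_3NL/r^2\rceil$ independent copies of $\vartheta\vartheta^\top$. Put $A=\Sigma^{1/2}D\Sigma^{1/2}/a$ and $\epsilon=c_1/20$. We apply (6) to two vectors.

- For $w=(A+\lambda I)^{-1/2}\Sigma^{1/2}\vartheta$, we have $\|w\|_2^2\le1/\lambda$ and $\|\mathbb Eww^\top\|\le1$. By (10), $M\ge C_3L/(2\lambda)$.
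- For $w=PX_J\vartheta$, we have $\|w\|_2^2\le2N$ and $\|\mathbb Eww^\top\|\le12$.

For $C_3$ large, Markov's inequality shows that some realization satisfies both
$$\Sigma^{1/2}\bar D\Sigma^{1/2}\succeq0.9A-0.1\lambda I,\qquad\|PX_J(\bar D-D/a)X_J^\top P\|\le\epsilon r.$$
The first bound gives $\lambda_k(\bar D\Sigma)\ge\lambda/3$.

Round the sampled vectors to $\mathcal V$ and call the result $D'$. This changes $\Sigma^{1/2}\bar D\Sigma^{1/2}$ by at most $2(n\vee p)^{-3}$ and $X\bar DX^\top$ by at most $4N(n\vee p)^{-3}$. Both errors are negligible, since $\lambda\ge1/(N\sqrt p)$ and $r\ge N^{-1/2}$. Thus $\lambda_k(D'\Sigma)\ge\lambda/4$ and
$$X_JD'X_J^\top=Y_{JJ}/a+E+R,\qquad\|E\|\le2\epsilon r,\quad\operatorname{rank}R\le2\phi.$$

**Step 4: contradiction.** Take $C_2$ large. The block $Y_{J_1J_2}$ is a submatrix of $Y^\circ$. By Weyl's inequality, (11) and (10),
$$s_{\lceil c_1j\rceil}\big(X_{J_1}D'X_{J_2}^\top\big)\le8\sqrt{2\phi/(c_1j)}+2\epsilon r\le3\epsilon r.$$
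Also by (10), $MsL\le2C_3Nj/C_2$, so (9) holds. Then (8) bounds the same singular value below by $c_1r/4=5\epsilon r$. This is a contradiction. ∎

Let $\mathcal V_0$ be an $(n\vee p)^{-3}$-net of the $s$-sparse Euclidean unit vectors, with $\log|\mathcal V_0|\le CsL$.

**Lemma 9.** *Let $N\ge CsL$. There is a sequential rule with the following property. Let $\Sigma$ satisfy Assumption 1b, let $x_1,\dots,x_N$ be i.i.d. $\mathcal N(0,\Sigma)$, and draw $u_t\sim\mathsf k_t(x_1,\dots,x_t)$. Then, with probability at least $0.98$,*
$$\max_t\|u_t\|_\infty\le5\sqrt L,\qquad\Big|\frac1N\sum_tu_tu_t^\top-I\Big|_\infty\le C\sqrt{\frac LN},\tag{12}$$
$$\frac1N\sum_t(\theta^\top u_t)(\theta^\top x_t)\ge\frac34-\frac{CsL}{N}\cdot\frac1N\sum_t(\theta^\top x_t)^2\quad\text{for all }\theta\in\mathcal V_0.\tag{13}$$

*Proof.* **Step 1: a known prior.** Let $\Sigma$ have a finitely supported prior on the class. Write $x_t=z_t+w_t$, with independent $z_t\sim\mathcal N(0,I)$ and $w_t\sim\mathcal N(0,\Sigma-I)$. Let $\mathsf k_t$ be the conditional law of $z_t$ given $x_1,\dots,x_t$.

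The earlier draws $u_1,\dots,u_{t-1}$ carry no information on $\Sigma$ beyond $x_1,\dots,x_{t-1}$. So, given the past, $(u_t,x_t)$ has the same law as $(z_t,x_t)$. In particular $u_t$ is standard Gaussian and independent of $x_t-u_t$, given the past. Hence the $u_t$ are i.i.d. $\mathcal N(0,I)$, and (12) holds with probability at least $0.998$.

Put $a_t=\theta^\top u_t$ and $b_t=\theta^\top(x_t-u_t)$. Let $\gamma=20\log(500|\mathcal V_0|)/N\le0.1$. The variable
$$\exp\Big(-\gamma\sum_ta_tb_t-\frac{\gamma^2}2\sum_tb_t^2\Big)$$
has mean one. Apply Markov's inequality, a chi-squared tail bound and a union bound. With probability at least $0.995$, every $\theta\in\mathcal V_0$ satisfies
$$\sum_ta_tb_t\ge-\frac\gamma2\sum_tb_t^2-\frac N{20},\qquad\sum_ta_t^2\ge0.9N.$$
Adding these and using $b_t^2\le2a_t^2+2(\theta^\top x_t)^2$ gives (13). So the success probability, averaged over the prior, is at least $0.99$.

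**Step 2: removing the prior.** The class of covariances is compact, and the law of $(x_1,\dots,x_N)$ is continuous in $\Sigma$ in total variation. Take a finite $0.001$-net in that distance.

The vectors of success probabilities on the net that rules can achieve form a convex set, because the seed allows mixtures. By Step 1, no hyperplane separates this set from the set of vectors with all coordinates above $0.985$. So the two sets meet, and the corresponding rule has the required property. ∎

### A.3 Auxiliary Lemmas

Suppose the coefficients equal $\beta^-$ on the left half of the window and $\beta^+$ on the right half. Put $\delta=\beta^--\beta^+$. Then
$$\tilde y_i=\tilde x_i^\top\delta+e_i,\qquad e_i=\omega_i\Big\{\frac{(x_t+x_{t'})^\top}{\sqrt2}\big(\beta^-+\beta^+-\widehat\beta^--\widehat\beta^+\big)+\sqrt2(\varepsilon_t+\varepsilon_{t'})\Big\}.\tag{14}$$
The Gaussian vectors $x_t-x_{t'}$ and $x_t+x_{t'}$ are independent. So, given the pilots, the $\tilde x_i$ are i.i.d. $\mathcal N(0,\Sigma)$. The $e_i$ are independent and symmetric, and they are independent of the $\tilde x_i$ and of the auxiliary samples. Under (7), $\mathbb Ee_i^2\le5$, which we assume in this subsection.

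By the inequalities of Chebyshev and Markov, a statistic with positive mean fires with probability at least $0.99$ whenever
$$\operatorname{Var}T+\mathbb ES^2\le c\,(\mathbb ET)^2.\tag{15}$$

**Lemma 10.** *Fix an instrument and let $\mu=\mathbb E[ux^\top]\delta\neq0$. Suppose that $\mathbb E[u_iu_i^\top\tilde y_i^2]\preceq V$ for all $i$. If $m\|\mu\|_q^2\ge C|V|_q$, the statistic of order $q$ fires with probability at least $0.99$. For a linear instrument one may take $V=(5+3\|\delta\|_\Sigma^2)\,\mathbb Euu^\top$.*

*Proof.* The vectors $g_l=\sum_{i\in G_l}u_i\tilde y_i$ are independent. They have mean $m\mu$, and $\mathbb Eg_lg_l^\top\preceq m^2\mu\mu^\top+mV$. So $\mathbb ET=m^q\|\mu\|_q^q$.

The second moment $\mathbb ET^2$ is the sum of the entries of the entrywise product of the matrices $\mathbb Eg_lg_l^\top$. By the Schur product theorem and the triangle inequality,
$$\mathbb ET^2\le|m^2\mu\mu^\top+mV|_q^q\le\big(m^2\|\mu\|_q^2+m|V|_q\big)^q.$$
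In the same way $\mathbb ES^2\le m^q|V|_q^q$. This gives (15). The last claim is the Gaussian fourth moment bound. ∎

**Lemma 11.** *Let $D$ be fixed, with $\operatorname{tr}(D\Sigma)\le2$. Suppose $0<\|\delta\|_\Sigma\le1$ and $\delta^\top D^{-1}\delta\le C'p\|\delta\|_\Sigma^2$. The ridge statistic fires with probability at least $0.98$ if*
$$m\|\delta\|_\Sigma^2\ge C(1+p/N)\sqrt{\mathfrak f(D)},$$
*where $C$ depends on $C'$.*

*Proof.* Let $R=D^{1/2}\Sigma D^{1/2}$ and $\widehat R=D^{1/2}\widehat\Sigma D^{1/2}$. Apply (5) to $(R+\zeta I)^{-1/2}D^{1/2}x$, whose covariance has norm at most 1 and trace at most $2N/C_\zeta$. With probability at least $0.99$,
$$\tfrac12(R+\zeta I)\preceq\widehat R+\zeta I\preceq2(R+\zeta I).$$
On this event,
$$|\mathbb Euu^\top|_2=\big|R^{1/2}(\widehat R+\zeta I)^{-1}R^{1/2}\big|_2\le2\big|R(R+\zeta I)^{-1}\big|_2\le2\sqrt{\mathfrak f(D)}.$$
With $\psi=D^{-1/2}\delta$, the Cauchy–Schwarz inequality gives
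$$2\|\mu\|_2^2\ge\psi^\top R(R+\zeta I)^{-1}R\psi\ge\frac{(\psi^\top R\psi)^2}{\psi^\top(R+\zeta I)\psi}\ge\frac{\|\delta\|_\Sigma^2}{1+C'\zeta p}.$$
Now apply Lemma 10. ∎

**Lemma 12.** *Let Assumption 1b hold and let $p\le n^2$. Suppose that $\|\delta\|_\Sigma\le1$ and $\|\delta\|_\Sigma^2\le c\|\delta\|_2^2N/(sL)$. If $m\|\delta\|_2^2\ge CL^3s^{1/2}p^{1/4}$, then (T5) fires with probability at least $0.9$.*

*Proof.* Let $R=\mathbb Euu^\top$ and $F=\mathbb Eux^\top$ for a fresh $x$, given the seed and the auxiliary sample. Run the rule on the auxiliary sample itself. Let $\bar u_t$ be $u_t$ after truncation, so that $\bar u_t=u_t$ under (12).

The kernel used at time $t$ depends only on the seed and earlier covariates. So, for any $f$, the difference
$$\frac1N\sum_tf(\bar u_t,x_t')-\mathbb Ef(u,x)$$
is an average of martingale differences.

For $f=u(i)u(j)$, Azuma's inequality, a union bound and (12) give $|R-I|_\infty\le CL^{3/2}/\sqrt N$. Since $p\le n^2$ and $N\ge cn/L$,
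$$|R+I|_4\le2p^{1/4}+CL^{3/2}\sqrt{p/N}\le CL^2p^{1/4}.$$

Next, let $\theta\in\mathcal V_0$ be closest to $\delta/\|\delta\|_2$, and take $f=(\theta^\top u)(\theta^\top x)$. The martingale differences have variance at most $25sL\|\theta\|_\Sigma^2$. Use Chebyshev's inequality for their average, and Markov's inequality for the last term of (13). This gives
$$\theta^\top F\theta\ge\frac34-\frac{CsL\|\theta\|_\Sigma^2}N-C\sqrt{\frac{sL\|\theta\|_\Sigma^2}N}\ge0.6.$$
All of these events hold together with probability at least $0.95$.

Since $\|F\|\le Cp\sqrt L$, it follows that $\delta^\top F\delta\ge\|\delta\|_2^2/2$. By Hölder's inequality,
$$\|\mu\|_4=\|F\delta\|_4\ge\frac{\|\delta\|_2^2}{2\|\delta\|_{4/3}}\ge\frac{\|\delta\|_2}{2s^{1/4}}.$$

Finally, split according to whether $(x^\top\delta)^2\le CL$, and use $\|u\|_2^2\le25pL$ on the complement. This shows $\mathbb E[u_iu_i^\top\tilde y_i^2]\preceq CL(R+I)$. Apply Lemma 10 with $q=4$. ∎

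### A.4 All Cases in Proposition 5

*Proof of (i).* Here $\tilde y_i=e_i$ in (14). Condition on all coefficients of a statistic and on the values $|e_i|$. The signs of the $e_i$ are independent and uniform, so $\mathbb ET^2=S^2$. Each of the at most five statistics therefore fires with probability at most $1/100$. ∎

*Proof of (ii).* Let $\rho$ be the rate that defines $h_*$. Assumption 1b implies $\|\delta\|_\Sigma\ge\|\delta\|_2$. So in every setting
$$m\|\delta\|_\Sigma^2\ge cC_*\rho L^3,\qquad m\ge cC_*,\qquad N\ge cn/L.\tag{16}$$
In Theorem 1 and Theorem 2(ii), the first bound also holds with $\|\delta\|_2$.

**Case 1: $\|\delta\|_\Sigma^2\ge C_4d_0L/h$, for a large constant $C_4$.** By (7), the vector $\widehat\beta^--\widehat\beta^+$ is within $\|\delta\|_\Sigma/2$ of $\delta$ in prediction norm. For (T1) this gives
$$\mu\ge\|\delta\|_\Sigma^2/2,\qquad V\le C(1+\|\delta\|_\Sigma^2)\|\delta\|_\Sigma^2.$$
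Both $m$ and $m\|\delta\|_\Sigma^2$ exceed a large constant, so Lemma 10 applies.

Case 1 always occurs when $\rho=d_0$. From now on assume that it does not occur, so that $\|\delta\|_\Sigma\le1$ and $\rho<d_0$.

**Case 2: $\rho=\sqrt p+p/\sqrt n$.** For $D=I/(C_x^2p)$ we have
$$\operatorname{tr}(D\Sigma)\le1,\qquad\delta^\top D^{-1}\delta\le C_x^2p\|\delta\|_\Sigma^2,\qquad\mathfrak f(D)\le p\wedge N.$$
Also $(1+p/N)\sqrt{p\wedge N}\le2(\sqrt p+p/\sqrt N)$. By (16) and Lemma 11, (T2) fires with probability at least $0.98$.

**Case 3: $\rho=\sqrt p+p\sqrt{d_0}/n$.** Since $\rho<d_0$, we have $p/n\le\sqrt{d_0}$, and hence $p^2/n^2\le\rho$.

The group $G_5$ runs out with probability at most $2\pi N/m=0.01$. We may therefore analyze the experiment in which it is unlimited. Then $X$ has i.i.d. $\mathcal N(0,\Sigma)$ rows and is independent of the marks.

Put $f=X\delta$ and $g=\|f\|_2^2/N$. Condition on an $X$ that satisfies Lemma 8 and $\|f\|_\infty^2\le CL$. This event has probability at least $0.98$. On it, $g$ is within a factor 2 of $\|\delta\|_\Sigma^2$, and $\theta=\delta/\sqrt g$ belongs to $\Theta$.

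The matrix $\widehat D$ minimizes (1) for $Q=\widehat Q$. So the derivative in the direction $\theta\theta^\top-\widehat D$ is nonnegative, which reads
$$(X\theta)^\top\widehat Q(X\theta)+\phi\ \ge\ \Phi(\widehat D)+\frac\phi p\,\theta^\top\widehat D^{-1}\theta.\tag{17}$$

*(a) Suppose $(X\theta)^\top\widehat Q(X\theta)<\phi$.* By (17), $\Phi(\widehat D)\le2\phi$ and $\delta^\top\widehat D^{-1}\delta\le4p\|\delta\|_\Sigma^2$. By (4), $\operatorname{tr}(\widehat D\Sigma)\le2$. Use Lemma 8 when $p\ge N$, and $\mathfrak f\le p$ when $p<N$. In both cases
$$(1+p/N)\sqrt{\mathfrak f(\widehat D)}\le C\sqrt L\,\big(\sqrt p+Lp\sqrt s/N\big)\le CL^3\rho.$$
The matrix $\widehat D$ is independent of $G_1$, $G_2$ and the second auxiliary sample. By (16) and Lemma 11, (T4) fires with probability at least $0.98$.

*(b) Suppose $(X\theta)^\top\widehat Q(X\theta)\ge\phi$.* We check (15) for (T3). Given the marks, $T$ is multilinear in the independent centered $e_t$. So $\mathbb ET$ does not depend on their variances, and $\mathbb ET^2$ and $\mathbb ES^2$ increase with them. We may thus take the $e_t$ to be i.i.d. with variance 5.

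Let $A_t$ and $B_t$ be $f_t+e_t$ multiplied by the indicator of mark 1 and of mark 2, respectively. The pairs $(A_t,B_t)$ are independent. Each entry has mean $\pi f_t$ and second moment at most $C\pi L$. Writing bars for centering,
$$T=\pi^2f^\top\widehat Qf+\pi\sum_t(\widehat Qf)_t(\bar A_t+\bar B_t)+\sum_{t\ne t'}\widehat Q_{tt'}\bar A_t\bar B_{t'}.$$
We have $\|\widehat Qf\|_2^2\le Ng$ and $|\widehat Q|_2^2\le\phi$. Therefore
$$\mathbb ET\ge\pi^2g\phi,\qquad\operatorname{Var}T+\mathbb ES^2\le C\big(\pi^3LNg+\pi^2L^2\phi\big).$$
Substituting the values of $\pi$ and $\phi$,
$$\frac{\operatorname{Var}T+\mathbb ES^2}{(\mathbb ET)^2}\le C\Big\{\frac{Lp^2}{N^2mg}+\frac{L^2p}{(mg)^2}\Big\}.$$
This is small by (16). So (T3) fires with probability at least $0.99$.

**Case 4: $\rho=d_0^{1/2}p^{1/4}+d_0^2/n$.** Since $\rho<d_0$, we have $p\le d_0^2\le n^2$. If $\|\delta\|_\Sigma^2>c\|\delta\|_2^2N/(sL)$, then
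$$h\|\delta\|_\Sigma^2\ge cC_*\frac{d_0^2L^4}n\cdot\frac n{d_0L^2}\ge C_4d_0L,$$
which is Case 1. So the hypotheses of Lemma 12 hold by (16), and (T5) fires with probability at least $0.9$. ∎

## B Lower Bounds

In both proofs, $\omega\in\{0,1\}^n$ is the indicator of either $(0,\Delta]$ or $(n-\Delta,n]$. The two resulting change points are at least $n/2$ apart. So an estimate with error less than $n/4$ identifies $\omega$.

**Lemma 13.** *Let $d_0$ divide $p$, and split the coordinates into $d_0$ equal blocks. Let $\theta$ have one uniformly placed entry $\pm d_0^{-1/2}$ in each block, with independent uniform signs. Put $\alpha=\theta^\top\theta'$ for an independent copy $\theta'$. For $0\le r\le d_0$ and $0\le b\le d_0/8$,*
$$\mathbb Ee^{r\alpha+b\alpha^2}\le(1-4b/d_0)^{-1/2}\exp\Big(\frac{r^2}{2p}+\frac{r^4}{d_0^2p}+\frac{8br^2}{p^2}\Big).$$

*Proof.* The overlap $\alpha$ is the average of $d_0$ i.i.d. variables. Each equals $1$ or $-1$ with probability $d_0/(2p)$, and is zero otherwise. Hence
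$$\log\mathbb Ee^{r\alpha}\le\frac{d_0^2}p\{\cosh(r/d_0)-1\}\le\frac{r^2}{2p}+\frac{r^4}{d_0^2p}.$$
After tilting by $e^{r\alpha}$, the variables remain i.i.d. in $[-1,1]$, with mean $\bar\alpha\in[0,2r/p]$. By Hoeffding's lemma, $\alpha-\bar\alpha$ is then sub-Gaussian with parameter $1/d_0$. Conclude with $\alpha^2\le2\bar\alpha^2+2(\alpha-\bar\alpha)^2$. ∎

*Proof of Theorem 3.* We may assume that $d_0$ divides $p$. Otherwise, make fewer than half of the coordinates independent noise, which changes $\rho=\rho_{\rm stat}$ by at most a factor 2. We choose a small $\epsilon$, then a large $C_5$, and then a small $c$. Note that $\kappa^2\le cd_0/\Delta\le c$. There are two regimes.

- **Regime I:** $d_0\le\sqrt p$ or $d_0p\le n^2$. Here $\rho\le2\sqrt p$. Put $\Gamma=I_p$.
- **Regime II:** all other cases. Here $p\le n^2$ and $\rho\le2p\sqrt{d_0}/n$. Put $\Gamma=AA^\top/M$, where $M=\lceil C_5n^2/d_0\rceil$ and $A\in\mathbb R^{p\times M}$ is standard Gaussian.

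**Step 1: the prior.** Draw $\theta$ as in Lemma 13, let $\Pi=I-\theta\theta^\top$, and set
$$\Sigma=I+\theta\theta^\top+\Pi\Gamma\Pi,\qquad\beta_t^*=\omega_t\kappa\theta,\qquad\varepsilon_t\sim\mathcal N(0,1-2\kappa^2\omega_t).$$
Then $\Sigma\succeq I$. By a chi-squared bound, $\max_j\Sigma_{jj}\le4$ with probability at least $0.99$, and on that event the law belongs to $\mathcal P(\Delta,\kappa)$.

Let $P_\omega$ be the mixture law of the data $(X,y)$. We will find a law $Q$, not depending on $\omega$, with $d_{\rm TV}(P_\omega,Q)\le0.1$. After conditioning the priors on the event above, the two mixtures are within $0.22$ of each other. The theorem then follows from Le Cam's two-point argument.

**Step 2: the law of the columns.** We have $y\sim\mathcal N(0,I_n)$. With $\nu=(2\kappa\omega_ty_t)_{t\le n}$,
$$X\theta\mid y\ \sim\ \mathcal N\big(\nu,\ \operatorname{diag}(2-4\kappa^2\omega_t)\big).$$
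Given $\theta$, the matrix $X\Pi$ is independent of $(X\theta,y)$.

In Regime II, $X\Pi$ has the law of $(Z+GA^\top/\sqrt M)\Pi$, where $Z\in\mathbb R^{n\times p}$ and $G\in\mathbb R^{n\times M}$ are standard Gaussian. Integrate out $A$. Given $G$, the matrix $X\Pi$ has the law of $X_0\Pi$, where $X_0$ has i.i.d. $\mathcal N(0,\Omega)$ *columns* and $\Omega=I+GG^\top/M$. In Regime I the same holds with $\Omega=2I$.

Under $Q$, let $y\sim\mathcal N(0,I_n)$ be independent of $X$, and let $X$ have i.i.d. $\mathcal N(0,\Omega)$ columns given $\Omega$. In Regime II, define $Q'$ in the same way, with $\Omega+\nu\nu^\top/p$ in place of $\Omega$. In Regime I, put $Q'=Q$.

**Step 3: $Q'$ is close to $Q$.** Fix $y$ and rotate $\nu$ onto the last axis. The perturbation adds $M\|\nu\|_2^2/p$ to the last diagonal entry of $GG^\top$. The Schur complement at that entry is $\chi^2_{M-n+1}$ and is independent of all the other entries. Its density is unimodal and at most $C/\sqrt M$. Hence
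$$d_{\rm TV}(Q,Q')\le C\sqrt M\;\mathbb E\|\nu\|_2^2/p\le C\sqrt{C_5}\,c\le0.01.$$

**Step 4: $P_\omega$ is close to $Q'$.** We have $\mathbb E\|\nu\|_2^2\le4c\rho$ and $\mathbb E|\Omega-2I|_2^2\le2d_0/C_5$. In Regime II also $M\ge C_5n$. So with probability at least $0.97$,
$$\|\nu\|_2^2\le\epsilon\rho,\qquad|\Omega-2I|_2^2\le\epsilon d_0,\qquad\|\Omega-2I\|\le1/20.$$
Condition on such a pair $(y,\Omega)$, and multiply $X$ on the left by $\Omega^{-1/2}$. Let $P_0$ be the standard Gaussian law on $\mathbb R^{n\times p}$. The law $P_\theta$ of $X$ given $\theta$ has density $\ell(X\theta)$ with respect to $P_0$. Here $\ell$ is the likelihood ratio of $\mathcal N(\mu,I+E)$ to $\mathcal N(0,I)$, where
$$\mu=\Omega^{-1/2}\nu,\qquad E=\Omega^{-1/2}\{\operatorname{diag}(2-4\kappa^2\omega_t)-\Omega\}\Omega^{-1/2}.$$
These satisfy $r:=\|\mu\|_2^2\le\epsilon\rho$, $\|E\|\le0.1$ and $|E|_2^2\le3\epsilon d_0$.

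Under $Q'$ the columns are $\mathcal N(0,I+aee^\top)$, where $e=\mu/\|\mu\|_2$. In Regime I, $a=0$. In Regime II, $a=r/p\le2\epsilon\sqrt{d_0}/n$. The measure $dP_0^2/dQ'$ has total mass
$$\{(1+a)^2/(1+2a)\}^{p/2}\le e^{pa^2/2}.$$
After normalization, its columns are i.i.d. $\mathcal N(0,I-a'ee^\top)$, with $a'=a/(1+2a)$.

Under that normalized law, and with $\alpha=\theta^\top\theta'$, the vector $(X\theta,X\theta')$ has covariance
$$I+H=\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}\otimes(I-a'ee^\top),\qquad\|H\|\le\min\{1,|\alpha|+2a\}.$$
Let $\boldsymbol\mu=(\mu,\mu)$ and $\mathbf E=\operatorname{diag}(E,E)$. Completing the square gives
$$\mathbb E\,\ell(X\theta)\ell(X\theta')=\det(I-H\mathbf E)^{-1/2}\exp\Big\{\tfrac12\boldsymbol\mu^\top(I-H\mathbf E)^{-1}H\boldsymbol\mu\Big\}.$$
We bound this with the following three estimates:
$$\tfrac12\boldsymbol\mu^\top H\boldsymbol\mu=r\alpha-ra'(1+\alpha),\qquad\|(I-H\mathbf E)^{-1}H-H\|\le\|H\|^2,$$
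$$-\log\det(I-H\mathbf E)\le|\operatorname{tr}H\mathbf E|+|H\mathbf E|_2^2\le a+2\|H\|^2|E|_2^2.$$
With $b=C(r+|E|_2^2)\le C\epsilon d_0$, they yield
$$\log\int\frac{dP_\theta\,dP_{\theta'}}{dQ'}\le\frac{pa^2}2-ra+r\alpha+b\alpha^2+a+ba^2\le-\frac{r^2}{2p}+r\alpha+b\alpha^2+C\epsilon.$$
The last step uses $r^2/p\le4\epsilon^2$ in Regime I. In Regime II it uses $a=r/p$ and $d_0\le n$.

Now average over $\theta$ and $\theta'$ with Lemma 13. The terms $r^2/(2p)$ cancel. Moreover $r^4/(d_0^2p)\le\epsilon^4$, and $br^2/p^2\le C\epsilon$ in both regimes. So the conditional $\chi^2$ divergence of $P_\omega$ from $Q'$ is at most $C\epsilon$. For small $\epsilon$,
$$d_{\rm TV}(P_\omega,Q)\le0.03+C\sqrt\epsilon+0.01\le0.1.\qquad∎$$

*Proof of Theorem 4.* Suppose that such an estimator exists.

**Step 1: parameters.** Put $\rho'=\min\{d_0,p/\sqrt n\}$ and $\rho_0=\min\{d_0,\sqrt p\}$. Then $\rho_{\rm poly}\le\rho_0+\rho'$ and $\rho_0\le\rho_{\rm stat}$. By Theorem 3 we must have $\rho'>n^{\xi/2}\rho_0$ for all large $n$. This forces $d_0>\sqrt p$, $p>n^{1+\xi}$ and $\rho'>n^{1/2+\xi}$. Set
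$$k=\lceil n^{1/2+\xi/4}\rceil,\qquad d=\lceil n^{1+\xi/4}\rceil,\qquad b=\lfloor\rho'/(2k)\rfloor.$$
For large $n$ we have $2\le b\le k/2$, $bk\le d_0$, $bd\le p$ and $\kappa^2\le1/2$. Also
$$\kappa^2\Delta\le2n^{-\xi}\rho'=o(nb/k).\tag{18}$$

**Step 2: creating a change.** Take $2n$ samples from the problem in Hypothesis 1. Let $g\in\mathbb R^{2n}$ be the vector of their first coordinates, multiplied by $\sqrt k/(k+1)$. Let $W\in\mathbb R^{2n\times d}$ hold the other coordinates.

Under the null law, $W$ is standard Gaussian and independent of $g$. Under the spiked law, Gaussian conditioning gives $W=g\theta^\top+W_0$. Here $W_0$ is independent of $g$ and has i.i.d. rows with law
$$\mathcal N\big(0,\ I-(1-\epsilon_0)\theta\theta^\top\big),\qquad\epsilon_0=1/(k+1).$$

Draw $\omega$ uniformly from its two values, and draw $y\sim\mathcal N(0,I_n)$. Define
$$\epsilon_t=\frac{1-\kappa^2\omega_t}b\in[\epsilon_0,\tfrac12],\qquad c_t=\frac{1-\epsilon_t}{1-\epsilon_0}\in[\tfrac12,1],\qquad a_t=\frac{\kappa\omega_ty_t}{\sqrt{bc_t}}.$$
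Then $\mathbb E\|a\|_2^2\le2\kappa^2\Delta/b$, while $\|g\|_2^2\ge n/k$ with probability $1-o(1)$. By (18), $\|a\|_2\le\|g\|_2$ with probability $1-o(1)$.

On that event, extend $a$ to a vector in $\mathbb R^{2n}$ of norm $\|g\|_2$. Let $O$ consist of the first $n$ rows of the reflection that maps $g$ to this vector. Off that event, let $O$ be any fixed $n\times2n$ matrix with orthonormal rows. With fresh $z_t\sim\mathcal N(0,I_d)$, put
$$w_t=\sqrt{c_t}\,(OW)_t+\sqrt{1-c_t}\,z_t.$$

Under the spiked law and on the good event, the $w_t$ are conditionally independent given $(g,y,\omega,\theta)$, with
$$w_t\sim\mathcal N\big(\kappa\omega_ty_t\theta/\sqrt b,\ I-(1-\epsilon_t)\theta\theta^\top\big).$$
So, up to total variation $o(1)$, the pairs $(w_t,y_t)$ follow the model
$$w_t\overset{\rm iid}\sim\mathcal N(0,\Sigma_w),\qquad\Sigma_w=I-(1-1/b)\theta\theta^\top,\qquad y_t=\kappa\omega_t\sqrt b\,\theta^\top w_t+\varepsilon_t,$$
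with independent noise $\varepsilon_t\sim\mathcal N(0,1-\kappa^2\omega_t)$.

**Step 3: repairing the small eigenvalue.** The matrix $\Sigma_w$ has the eigenvalue $1/b$, so it violates Assumption 1b. We split each covariate into $b$ noisy copies. With fresh standard Gaussians $z'_t(i,l)$, let
$$x_t(i,l)=w_t(i)+z'_t(i,l)-\frac1b\sum_{l'=1}^bz'_t(i,l'),\qquad i\le d,\ l\le b.$$
Add $p-bd$ independent standard Gaussian coordinates. The first $bd$ coordinates have covariance
$$\Sigma_w\otimes\mathbf 1\mathbf 1^\top+I_d\otimes(I_b-\mathbf 1\mathbf 1^\top/b).$$
Its eigenvalues are 1 and those of $b\Sigma_w$, so all of them are at least 1. Its diagonal entries are at most 2.

Put $\beta_t^*(i,l)=\kappa\omega_t\theta(i)/\sqrt b$. Then $x_t^\top\beta_t^*=\kappa\omega_t\sqrt b\,\theta^\top w_t$. The common support has size $bk\le d_0$, and the jump has norm $\kappa$. So under the spiked law, given $\theta$ and $\omega$, the data are within $o(1)$ in total variation of a member of $\mathcal P(\Delta,\kappa)$.

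**Step 4: the test.** Run the estimator on $(x_t,y_t)_{t\le n}$ and use it to guess $\omega$. Under the spiked law, the guess is right with probability at least $2/3-o(1)$, for every $\theta$. Under the null law, the $w_t$ are standard Gaussian and independent of $(y,\omega)$. The data are then independent of $\omega$, and the guess is right with probability $1/2$.

Repeat this $\lceil\log n\rceil$ times with fresh samples, and declare a spike if more than $7/12$ of the guesses are right. This test runs in polynomial time and errs with probability $o(1)$. It uses $2n\lceil\log n\rceil$ samples, which is $o(\min\{d,k^{2-\gamma}\})$ for a small enough $\gamma>0$. This contradicts Hypothesis 1. ∎
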